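# THE WORST-CASE COMPLEXITY OF THE EULER–NEWTON SCHEME WITH PRESCRIBED STEPSIZES FOR THE APPROXIMATE AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Huang studied the local convergence of the Euler scheme for the Newton system of the approximate augmented Lagrangian. We determine the cost of making this convergence global by damping. We consider equal gains, stepsizes fixed in advance, and strictly convex quadratic programs with linearly independent inequality constraints. Suppose that the dual Hessian, multiplied by the penalty parameter, has spectrum in $[1/K,K]$, with $K$ large. For every sequence of stepsizes in $(0,1]$, we construct such a problem on which $K^{cK}$ iterations fail to bring the residual below $K^{-3}$ times its initial value. For every constant stepsize $h\in[K^{-cK},2)$, we construct one with $O(\log(4/h))$ variables on which the scheme has an attracting cycle. Conversely, every constant stepsize $h\le K^{-CK}$ gives global linear convergence in every dimension. Here $c$ and $C$ are absolute constants, and the results hold for every value of the smoothing parameter.

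## 1. Introduction.

We study the quadratic program
$$
\min\ f(x)=\tfrac12x^\top Hx+r^\top x\quad\text{s.t. } Ax\le0, \tag{1}
$$
where $H\in\mathbb R^{n\times n}$ is symmetric positive definite and $A\in\mathbb R^{p\times n}$ has full row rank. A nonzero right-hand side can be removed by translation. For $\tau\ge1$ and $\varepsilon\ge0$, the approximate augmented Lagrangian of Huang, Teo and Yang [13] is
$$
L_\varepsilon(x,\lambda,\tau)=f(x)+\frac1{2\tau}\sum_{i=1}^p\Big[\frac14\Big(s_i+\sqrt{s_i^2+\varepsilon^2}\Big)^2-\lambda_i^2\Big],\qquad s=\lambda+\tau Ax .
$$
Put $z=(x,\lambda)$ and $\Lambda=(\nabla_xL_\varepsilon,-\nabla_\lambda L_\varepsilon)$. For general nonlinear programs, Jin and Huang [14] proposed the system $\Lambda'(z)\dot z=-\operatorname{diag}(\gamma_i)\Lambda(z)$. We take equal gains $\gamma_i=1$, so that its Euler scheme is
$$
z_{k+1}=z_k-h_k\Lambda'(z_k)^{-1}\Lambda(z_k). \tag{2}
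$$
Theorem 3.3 of [14] treats local convergence for a fixed stepsize in $(0,2)$. It assumes the Jacobian uniqueness conditions, namely linear independence, strict complementarity and second-order sufficiency. On problem (1) with $\varepsilon>0$, every continuous trajectory satisfies $\Lambda(z(t))=e^{-t}\Lambda(z(0))$. One may therefore hope that moderate damping makes (2) globally convergent as well.

For $\varepsilon=0$ and $h_k=1$, scheme (2) is the primal-dual active set method [12]. It is also the generalized Newton method [15] for an absolute value equation $s-W|s|=q$. This method converges globally when $\|W\|<1/3$; see [1, 10] and the discussion in [11]. It can cycle on P-matrix complementarity problems [2] and on strictly convex quadratic programs [6]. For the Harker–Pang stepsize rule, Dussault, Frappier and Gilbert [7] proved a lower bound linear in the dimension. Parametric quadratic programs can have exponentially many breakpoints [8], but this gives no lower bound for (2), since one step may pass many of them.

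Our bounds depend on conditioning. For fixed $\tau$, let $\mathcal Q(K)$ be the class of problems (1), of any dimension, such that
$$
K^{-1}I\preceq M:=\tau AH^{-1}A^\top\preceq KI .
$$
We prove that on this class the best sequence of stepsizes in $(0,1]$, fixed in advance, needs $K^{\Theta(K)}$ iterations to bring the residual $F$ of Lemma 2.1 below $K^{-3}$ times its initial value. For a constant stepsize, attracting cycles occur down to $h=K^{-cK}$, already in dimension $O(K\log K)$. In all our examples $A=I$ and $H$ has condition number at most $K^2$. We know of no published lower bound for this iteration that is superpolynomial in $K$. The lower bounds do not cover line searches or unequal gains, and retuning $\tau$ to the problem avoids them (Remark 5.3).

Three ideas are borrowed. Prescribing an orbit and then interpolating a problem follows Goujaud, Dieuleveut and Taylor [9]. Doubling a frequency by folding appears in [3, 17]. The upper bound uses a discrete, quantitative form of the Bourdaud–Meyer theorem [4, 5] that $u\mapsto|u|$ preserves Sobolev smoothness of order below $3/2$, with a perturbation argument in the manner of Meyers [16].

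Section 2 reduces (2) to an absolute value equation and gives a criterion for realizing prescribed iterates. Section 3 proves the lower bound for prescribed stepsizes, Section 4 constructs the cycles, and Section 5 proves the matching upper bound. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. The Euler scheme for quadratic programming.

### 2.1. Reduction to an absolute value equation.

Define
$$
\phi_\varepsilon(t)=\frac{2t^2+\varepsilon^2}{2\sqrt{t^2+\varepsilon^2}},\qquad \phi_0(t)=|t| .
$$
For $\varepsilon>0$ we have $\phi_\varepsilon'=(3v-v^3)/2$ with $v=t/\sqrt{t^2+\varepsilon^2}$, so $\phi_\varepsilon'$ increases from $-1$ to $1$. For $\varepsilon=0$ we use $\phi_0'=\operatorname{sgn}$ in (2). Scalar functions act on vectors coordinatewise.

**Lemma 2.1.** *Let (1) belong to $\mathcal Q(K)$, and put*
$$
W=(I+M)^{-1}(I-M),\quad q=-2\tau(I+M)^{-1}AH^{-1}r,\quad F(s)=s-W\phi_\varepsilon(s)-q .
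$$
*Then $\|W\|\le\rho:=(K-1)/(K+1)$, and $\Lambda$ has a unique zero $z_\varepsilon$. With $\Sigma_k=\operatorname{diag}\phi_\varepsilon'(s_k)$ and $\mu(s)=(s+\phi_\varepsilon(s))/2$, scheme (2) is equivalent to*
$$
s_{k+1}=s_k-h_k(I-W\Sigma_k)^{-1}F(s_k), \tag{3}
$$
$$
x_{k+1}=(1-h_k)x_k-H^{-1}\big[h_k(r+A^\top\mu(s_k))+\tfrac12A^\top(I+\Sigma_k)(s_{k+1}-s_k)\big]. \tag{4}
$$
*Every $q$ and every symmetric $W$ with $\|W\|\le\rho$ arise from a problem in $\mathcal Q(K)$ with $A=I$.*

*Proof.* The two blocks of $\Lambda$ are $\Lambda_1=Hx+r+A^\top\mu$ and $\Lambda_2=(\lambda-\mu)/\tau$. Hence
$$
F=2\tau(I+M)^{-1}(\Lambda_2+AH^{-1}\Lambda_1). \tag{5}
$$
Newton directions are invariant under invertible linear changes of variables and equations. In the variables $(x,s)$ and equations $(\Lambda_1,F)$, the Jacobian is block triangular with invertible blocks $H$ and $I-W\Sigma_k$. This gives (3) and (4). The zero of $F$ exists and is unique by the contraction principle. For the last assertion take $H=\tau(I+W)(I-W)^{-1}$ and solve for $r$. $\square$

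For $\varepsilon>0$ we have $\mu>\max(s,0)$, so $z_\varepsilon$ satisfies $\lambda>0$ and $Ax<0$. Thus the equilibrium is not the KKT pair, as stated in [14], although it tends to that pair as $\varepsilon\to0$. Below, convergence means convergence to $z_\varepsilon$.

**Remark 2.2.** Three facts will let us work with $\varepsilon=0$.

1. Near a point $s$ with no zero coordinate, the map (3) is smooth in $(s,q,\varepsilon)$.
2. Iteration (3) commutes with multiplying $(s,q,\varepsilon)$ by a positive scalar.
3. The Jacobian uniqueness conditions hold exactly when the solution of $s-W|s|=q$ has no zero coordinate. Since $s\mapsto s-W|s|$ is a homeomorphism, this is true for a dense cone of vectors $q$.

### 2.2. Realization of prescribed iterates.

In this subsection and in Sections 3 and 4, $K$ is large and $\delta=6/K$, so that $(1+\delta)^{-1}\le\rho^2$.

Fix stepsizes $h_0,\dots,h_{T-1}$. A *signal* is a real sequence $u(0),\dots,u(T)$ together with signs $\sigma(k)\in\{\pm1\}$ such that $\sigma(k)u(k)\ge0$ for $k<T$. It is *strict* if these inequalities are strict. Put
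$$
Du(k)=\frac{u(k+1)-(1-h_k)u(k)}{h_k}.
$$
The sequence $u$ is determined by $u(0)$ and $Du$. Throughout, $\xi$ ranges over the vectors of $\mathbb R^T$ with $\sum_k\xi_k=0$, and $\xi(S)=\sum_{k\in S}\xi_k$. The *balance* of a signal is the quadratic form
$$
\mathcal B_u(\xi)=\langle\xi,\sigma Du\rangle^2-(1+\delta)\langle\xi,Du\rangle^2 .
$$
The balance of a finite family of signals is the sum of their balances. Giving a signal the *weight* $\omega>0$ means multiplying it by $\sqrt\omega$.

**Lemma 2.3.** *Let $u=(u^1,\dots,u^m)$ be a family of strict signals with nonnegative balance. Then $s_k=(u(k),-u(k))$ satisfies (3) with $\varepsilon=0$, for some $q$ and some symmetric $W$ with $\|W\|\le\rho$. Moreover,*
$$
K^{-1}\|u(k)-Du(k)\|\le\|F(s_k)\|\le3\|u(k)-Du(k)\|,\qquad k<T. \tag{6}
$$

*Proof.* Let $U$ and $V$ be the matrices with rows $Du^i$ and $\sigma^iDu^i$. By assumption $\|U\xi\|\le\rho\|V\xi\|$. Thus $V\xi\mapsto U\xi$ is a well-defined linear map, and it extends to a matrix $W_0$ with $\|W_0\|\le\rho$. Since $U-W_0V$ annihilates every $\xi$, all its columns equal one vector $q_0$.

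Define $W$ by
$$
W(v,v)=(W_0v,-W_0v),\qquad W(v,-v)=(W_0^\top v,W_0^\top v).
$$
It is symmetric and has norm $\|W_0\|$. With $q=(q_0,-q_0)$ we obtain $(I-W\Sigma_k)Ds(k)=q$. This is (3), because $F(s_k)=(I-W\Sigma_k)s_k-q$. It also gives $F(s_k)=(I-W\Sigma_k)(s_k-Ds(k))$, which implies (6). $\square$

We shall use two estimates of the balance. First, put $b_\pm=\pm\sum_{\sigma(k)=\pm1}\xi_kDu(k)$. Then $\mathcal B_u=4b_+b_--\delta(b_+-b_-)^2$, so
$$
\tfrac12\mathcal B_u\ge2b_+b_--\delta(b_+^2+b_-^2). \tag{7}
$$
Second, let $u=\zeta\varphi+w$ with $\zeta>0$, and suppose that $Du=1$ on $S=\{\sigma=-1\}$. Put $Z=\langle\xi,D\varphi\rangle$ and $X=\langle\xi,Dw\rangle$. Since $\sigma Du=Du-2\cdot\mathbf 1_S$,
$$
\begin{aligned}
\mathcal B_u&=-4\xi(S)(\zeta Z+X)+4\xi(S)^2-\delta(\zeta Z+X)^2\\
&\ge-4\zeta\,\xi(S)Z-2\delta\zeta^2Z^2-4X^2+2\xi(S)^2 .
\end{aligned} \tag{8}
$$

Both constructions follow one plan. By (8), a rapid oscillation $w$ of bounded cost produces a surplus of order $1/\delta$ on slowly varying sequences. By (7), this surplus can pay for the oscillation through $O(J)$ stages of folding, with total loss $Ce^{C\delta J}$. The balance is therefore nonnegative for $J$ up to order $K\log K$.

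## 3. A lower bound for prescribed stepsizes.

In this section all $h_k$ lie in $(0,1]$, $h_0=h_{T-1}=1$, and $J=\lceil\log_2(4T)\rceil$.

We divide $\{0,\dots,T-1\}$ into consecutive intervals $I_0,I_1,\dots$, called *phases*. Given the first index $k_a$ of $I_a$, set $\chi_a(k_a)=0$ and
$$
\chi_a(k+1)=(1-h_k)\chi_a(k)-h_k\varsigma_a(k),\qquad \pi_a(k)=\prod_{k_a\le i<k}(1-h_i),
$$
where $\varsigma_a(k)=1$ if $\chi_a(k)\ge0$ and $\varsigma_a(k)=-1$ otherwise. Clearly $|\chi_a|\le1$. Call step $k$ a *crossing* if $(1-h_k)|\chi_a(k)|\le h_k$. The phase ends with the first crossing $l_a$ for which $\theta_a:=\pi_a(l_a+1)\le1/2$. A unit step always ends a phase, so $I_0=\{0\}$ and the last phase is complete.

A step that is not a crossing multiplies $1+|\chi_a|\in[1,2]$ by $1-h_k$. Apply this from the last index of $I_a$ at which $\pi_a>1/2$. We obtain
$$
\pi_a\ge\tfrac14\ \text{ on }I_a,\qquad \sum_{k_a\le k<l_a}h_k\le\log4<2. \tag{9}
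$$

For a partition $\Pi$ of the indices, put $Y_\Pi=\sum_{I\in\Pi}\xi(I)^2$. Write $y_a=\xi(I_a)$ and $Y=\sum_ay_a^2$. The *size* of a family is $\max_k\sum_i(Du^i(k))^2$.

**Lemma 3.1.** *Let $\Pi$ be a partition into intervals that refines the phases. There is a family of at most $T$ signals, of size at most $CJe^{4\delta J}$, with balance at least $Y_\Pi-Ce^{4\delta J}Y$.*

*Proof.* Give an interval $Q\in\Pi$ contained in $I_a$ the position $\sum_{k_a\le k<\min Q}(h_k+1/T)$. By (9), this lies in $[0,4)$. Form $\Pi_j$ by uniting, within each phase, the intervals whose positions lie in the same dyadic interval of length $2^{2-j}$. Then $\Pi_0$ consists of the phases and $\Pi_J=\Pi$.

Suppose that $I\in\Pi_j$, $I\subset I_a$, splits in $\Pi_{j+1}$ into a left part $I'$ and a right part $I''$. Then $a\ge1$. Put $d_I=\sum_{k\in I'}h_k$, so that $d_I\le2^{2-j}$. Define $u_I$ by
$$
u_I(0)=0,\qquad Du_I=\mathbf 1_I-c_I\mathbf 1_{I_{a-1}},\qquad
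c_I=\frac{1-\prod_{k\in I'}(1-h_k)}{(1-\theta_{a-1})\,\pi_a(\min I'')}\le8d_I .
$$
This sequence is nonpositive before $\min I''$, vanishes there, and is nonnegative afterwards. Give it the sign $-1$ before $\min I''$ and $+1$ from then on. By (9), for each $j$ and $a$,
$$
\sum_{I\subset I_a}c_I^2\le64\cdot2^{2-j}\sum_{I\subset I_a}d_I\le2^{9-j}. \tag{10}
$$

Put $t'=\xi(I')$, $t''=\xi(I'')$ and $\beta_j=2^{-j/2}/4$. In (7) we have $b_+=t''$ and $b_-=c_Iy_{a-1}-t'$. Hence
$$
\tfrac12\mathcal B_{u_I}\ge-2t't''-(\beta_j+2\delta)(t'^2+t''^2)-(\beta_j^{-1}+2\delta)c_I^2y_{a-1}^2 .
$$
Since $-2t't''=t'^2+t''^2-\xi(I)^2$, the signals of level $j$, with weight $1/2$, have balance at least
$$
(1-\beta_j-2\delta)Y_{\Pi_{j+1}}-Y_{\Pi_j}-C2^{-j/2}Y .
$$
Give level $j$ the further weight $\omega_j$, where $\omega_J=1$ and $\omega_j=\omega_{j+1}/(1-\beta_j-2\delta)$. Then $\omega_j\le Ce^{4\delta J}$, and the sum telescopes to the asserted bound. There are fewer than $T$ splits. By (10), each level has size at most $C\omega_j$. $\square$

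Define $w_a^\pm$ by $w_a^\pm(0)=0$ and
$$
Dw_a^\pm=\mp\varsigma_a\ \text{ on }I_a\setminus\{l_a\},\qquad Dw_a^\pm(l_a)=1,\qquad Dw_a^\pm=0\ \text{ off }I_a .
$$
Then $w_a^\pm=0$ before $I_a$ and $w_a^\pm=\pm\chi_a$ on $I_a$. Since $l_a$ is a crossing, $w_a^\pm\ge0$ after $I_a$. Put $X_a^\pm=\langle\xi,Dw_a^\pm\rangle$.

**Lemma 3.2.** *There is a family of at most $CT$ signals, of size at most $CJe^{5\delta J}$, with balance at least*
$$
4\sum_{a,\pm}(X_a^\pm)^2+\|\xi\|^2-Ce^{5\delta J}Y .
$$

*Proof.* Let $g_a^\pm=\max(\pm\chi_a,0)$ on $I_a$, and let $g_a^\pm=0$ elsewhere. Fix one of the two signs. Decompose $g_a^\pm$ into its restrictions $g$ to the maximal intervals $[k,l]$ on which it is positive.

Both $g$ and $Dg$ are supported in $[k-1,l]\subset I_a$, and these enlarged intervals are pairwise disjoint. We have $Dg=-1$ on $[k,l-1]$. At the crossings $k-1$ and $l$ we have $|Dg|\le1$. Let $\Pi$ consist of all the nonempty intervals $[k,l-1]$ and of singletons elsewhere. Then
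$$
G_0:=\sum_g\langle\xi,Dg\rangle^2\le3Y_\Pi .
$$

Within each phase, add the sequences $g$ in pairs, leaving at most one unpaired, and repeat. After $J$ rounds only $g_a^\pm$ remains. Let $G_j$ be the sum of the squares $\langle\xi,Dg\rangle^2$ after $j$ rounds.

Whenever $g'$ and $g''$ are added, take the signal $g'-g''$ with weight $1/2$. Give it the sign $-1$ on the enlarged intervals belonging to $g''$, and $+1$ elsewhere. By (7), the signals of round $j+1$ have balance at least $G_{j+1}-(1+\delta)G_j$. Their size is at most $1$. With the further weights $(1+\delta)^{J-1-j}$, the total balance is at least
$$
\sum_a\langle\xi,Dg_a^\pm\rangle^2-3e^{\delta J}Y_\Pi .
$$
Adding the family of Lemma 3.1 with weight $3e^{\delta J}$ replaces the last term by $-Ce^{5\delta J}Y$.

Lemma 3.1 for the partition into singletons also gives a family with balance at least $\|\xi\|^2-Ce^{4\delta J}Y$. Finally, $Dw_a^\pm$ differs from $\pm D(g_a^+-g_a^-)$ only at $l_a$, and there by at most $2$. Thus
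$$
(X_a^\pm)^2\le3\langle\xi,Dg_a^+\rangle^2+3\langle\xi,Dg_a^-\rangle^2+12\xi_{l_a}^2 .
$$
The three families, with weights $24$, $24$ and $97$, prove the lemma. $\square$

**Theorem 3.3.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $\tau\ge1$, $\varepsilon\ge0$ and $1\le N\le K^{cK}$, and prescribe any $N$ stepsizes in $(0,1]$. Then some problem in $\mathcal Q(K)$, with $A=I$ and $n=O(N)$, satisfies the Jacobian uniqueness conditions and has a starting point $z_0\ne z_\varepsilon$ for which (2) gives*
$$
\|F(s_k)\|\ge K^{-3}\|F(s_0)\|,\qquad \|\Lambda(z_k)\|\ge K^{-4}\|\Lambda(z_0)\|,\qquad 0\le k\le N .
$$

*Proof.* Add a unit step at each end, so that $T=N+2$ and the prescribed steps have indices $1,\dots,N$. Put $\kappa_a=1/(1-\theta_a)\in[1,2]$. Define $\varphi_a$ by $\varphi_0(0)=0$, $\varphi_a(0)=1$ for $a\ge1$, and
$$
D\varphi_a=1-\mathbf 1_{I_a}-\kappa_{a-1}\mathbf 1_{I_{a-1}}+\kappa_a\mathbf 1_{I_{a+1}},
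$$
where terms involving nonexistent phases are omitted. For $a\ge1$, this sequence decreases from $1$ to $0$ during $I_{a-1}$. For every $a$, it is nonnegative, and $\varphi_a=D\varphi_a=0$ on $I_a$. Since $\sum\xi_k=0$,
$$
Z_a:=\langle\xi,D\varphi_a\rangle=-y_a-\kappa_{a-1}y_{a-1}+\kappa_ay_{a+1}.
$$
The mixed terms cancel in $\sum_ay_aZ_a$, so
$$
\sum_ay_aZ_a=-Y,\qquad \sum_aZ_a^2\le25Y .
$$

Take $\zeta=1/(50\delta)$ and the signals $v_a^\pm=\zeta\varphi_a+w_a^\pm$, with sign $\pm\varsigma_a$ on $I_a$ and $+1$ elsewhere. The sets on which $v_a^+$ and $v_a^-$ have sign $-1$ partition $I_a$. On each of these sets the corresponding $Dv_a^\pm$ equals $1$. By (8), these signals have total balance at least
$$
(4\zeta-100\delta\zeta^2)Y-4\sum_{a,\pm}(X_a^\pm)^2=\frac{Y}{25\delta}-4\sum_{a,\pm}(X_a^\pm)^2 .
$$
Add the family of Lemma 3.2, and call the whole family $u$. For small $c$ and large $K$ we have $J\le(K\log K)/60$, hence $e^{5\delta J}\le\sqrt K$. The balance of $u$ is then at least
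$$
\big(K/150-C\sqrt K\big)Y+\|\xi\|^2\ge\|\xi\|^2 .
$$

At every $k<T$, some $v_a^\pm$ satisfies $v_a^\pm(k)\le0$ and $Dv_a^\pm(k)=1$. Hence $\|u(k)-Du(k)\|\ge1$. On the other hand, $h_0=1$ gives
$$
\|u(1)-Du(1)\|=\|Du(0)-Du(1)\|\le CK .
$$
Indeed, the family of Lemma 3.2 has size at most $CK^2$. Among the $v_a^\pm$, only those with $a\le2$ contribute, each by $O(\zeta)$.

Replace every signal $u^i$ by $u^i+\eta\sigma^i$ at the indices $k<T$. For small $\eta>0$ the family becomes strict and its balance remains nonnegative. Apply Lemma 2.3, and renumber the iterates so that index $1$ is the starting point. By (6),
$$
\|F(s_k)\|\ge\|F(s_0)\|/(CK^2)>0,\qquad 0\le k\le N .
$$
By Remark 2.2 this inequality survives, with a larger $C$, small changes of $q$ and $\varepsilon$. We can therefore arrange the Jacobian uniqueness conditions, and obtain any prescribed $\varepsilon>0$ by scaling.

Finally, keep $s_0$ and choose $x_0$ so that $\Lambda_1(z_0)=0$. For $A=I$, equation (5) reads $F=\tau(I+W)\Lambda_2+(I-W)\Lambda_1$. Therefore $\|\Lambda(z_0)\|\le K\|F(s_0)\|/\tau$ and $\|\Lambda(z_k)\|\ge\|F(s_k)\|/(4\tau)$. Both assertions follow for large $K$. $\square$

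## 4. Attracting cycles for a constant stepsize.

For a constant stepsize $h\in(0,2)$, periodicity reduces each stage of the construction to six signals. Let $J$ now be the least nonnegative integer with $h2^J\ge1/200$, and let $T=3\cdot2^J$. All signals in this section are $T$-periodic, and we assume $\delta\le1/200$.

For $\ell=2^j$ with $0\le j\le J$, call $[i\ell,(i+1)\ell)$ *block* $i$, and put $\theta=(1-h)^\ell$. For a periodic sequence $\nu$ define
$$
u_\ell[\nu](i\ell+k)=\big((1-h)^k-\theta\big)\nu_i+\big(1-(1-h)^k\big)\nu_{i+1},\qquad0\le k\le\ell .
$$
The first coefficient is positive for $k<\ell$, and the second for $k>0$; note that $h<1$ if $\ell>1$. On block $i$ we have $Du_\ell[\nu]=\nu_{i+1}-\theta\nu_i$. Put
$$
Y_j=\sum_{a\in\mathbb Z_3}\xi\big(\{k:\lfloor k/2^j\rfloor\equiv a \bmod 3\}\big)^2 .
$$

**Lemma 4.1.** *Let $0\le j<J$ and $\alpha_j=13(\delta+h2^j)$. There are six strict periodic signals with total balance at least $(1-3\alpha_j)Y_j-Y_{j+1}$.*

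*Proof.* Number the blocks of length $\ell=2^j$ modulo $6$, and let $t_i$ be the sum of $\xi$ over the blocks numbered $i$. Then
$$
\sum_it_i=0,\qquad Y_j=\sum_{a=0}^2(t_a+t_{a+3})^2,\qquad Y_{j+1}=\sum_{a=0}^2(t_{2a}+t_{2a+1})^2 .
$$
Let $\psi_i=u_\ell[\nu]$, where $\nu$ is the indicator of the class $i$ modulo $6$. Then $b_i:=\langle\xi,D\psi_i\rangle=t_{i-1}-\theta t_i$. Consider the pairs
$$
\mathcal E=\{(0,2),(2,4),(4,0)\},\qquad\mathcal O=\{(0,3),(1,4),(2,5)\}.
$$
For each pair $(i,i')$ take the signal $\psi_i-\psi_{i'}$. Give it the sign $-1$ on the cyclic range of blocks $i+1,\dots,i'$ and $+1$ elsewhere. Use the weight $1/2$ on $\mathcal E$ and $(1-\alpha_j)/2$ on $\mathcal O$.

Each index occurs in at most three pairs. By (7), the balance is at least $R(b)-3\delta\|b\|^2$, where
$$
R(b)=2\sum_{\mathcal E}b_ib_{i'}+2(1-\alpha_j)\sum_{\mathcal O}b_ib_{i'}
$$
is a quadratic form of norm at most $3$. Put $\bar b_i=t_{i-1}-t_i$. Expansion gives
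$$
2\sum_{\mathcal E\cup\mathcal O}\bar b_i\bar b_{i'}=Y_j-Y_{j+1},\qquad
2\sum_{\mathcal O}\bar b_i\bar b_{i'}=3Y_j-\|\bar b\|^2 .
$$
Also $\|\bar b\|\ge\|t\|$, since the least nonzero Laplacian eigenvalue of the 6-cycle is $1$. Hence
$$
R(\bar b)\ge(1-3\alpha_j)Y_j-Y_{j+1}+\alpha_j\|t\|^2 .
$$
We have $\|b\|,\|\bar b\|\le2\|t\|$ and $\|b-\bar b\|\le h\ell\|t\|$. Thus $R(b)\ge R(\bar b)-12h\ell\|t\|^2$, and the balance exceeds the asserted bound by at least $\delta\|t\|^2$.

To make a signal strict, add $\eta u_\ell[\sigma]$, where $\sigma$ is its sequence of block signs. A zero of the signal is either the first index of a block, or lies in a block where the signal vanishes identically. In the latter case that block and the next have the same sign. In both cases the added term has the required sign, so the signal is strict for small $\eta>0$. The balance remains a quadratic form in $t$ and changes by $O(\eta)\|t\|^2$, which the excess absorbs. $\square$

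**Lemma 4.2.** *Let $\theta=(1-h)^{2^J}$. There are nine strict periodic signals with total balance at least $\frac{(1-\theta)^2}{24\delta}Y_J-48Y_0$.*

*Proof.* Number the blocks of length $\ell=2^J$ modulo $3$. For $a,i\in\mathbb Z_3$, let $S_{a,i}$ be the set of indices $k\equiv i\pmod 3$ in the blocks numbered $a$. Put
$$
y_{a,i}=\xi(S_{a,i}),\qquad y_a=\sum_iy_{a,i},\qquad t_i=\sum_ay_{a,i}.
$$
Then $\sum y_a=0$, $Y_J=\sum y_a^2$ and $Y_0=\sum t_i^2$.

Let $\varphi_a=u_\ell[\nu]$, where $\nu$ is the indicator of the class $a$ modulo $3$. Let $w_i(k)=0$ for $k\equiv i\pmod3$, and $w_i(k)=h$ otherwise. Take the signals $\zeta\varphi_a+w_i$, with sign $-1$ exactly on $S_{a+1,i}$. Each is nonnegative, and on that set it vanishes and satisfies $D(\zeta\varphi_a+w_i)=1$. Thus (8) applies, with
$$
Z_a=y_{a-1}-\theta y_a,\qquad X_i=(1-h)t_i-t_{i-1}.
$$
Here
$$
\sum_ay_{a+1}Z_a=-\tfrac12(1-\theta)Y_J,\qquad\sum_aZ_a^2\le4Y_J,\qquad\sum_iX_i^2\le4Y_0 .
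$$
The total balance is therefore at least
$$
\big(2\zeta(1-\theta)-24\delta\zeta^2\big)Y_J-48Y_0+2\sum_{a,i}y_{a,i}^2 .
$$
Choose $\zeta=(1-\theta)/(24\delta)$.

The zeros of $\zeta\varphi_a+w_i$ lie in block $a+1$ or at the first index of block $a+2$. Take $\nu_a=0$, $\nu_{a+1}=-1$, and $\nu_{a+2}>0$ so small that $u_\ell[\nu]<0$ throughout block $a+1$. Adding $\eta u_\ell[\nu]$ makes the signal strict for small $\eta>0$. The balance changes by $O(\eta)\sum y_{a,i}^2$, which its last term absorbs. $\square$

**Theorem 4.3.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $\tau\ge1$, $\varepsilon\ge0$ and $K^{-cK}\le h<2$. Then some problem in $\mathcal Q(K)$, with $A=I$ and $n\le18+12\log_2(2/h)$, satisfies the Jacobian uniqueness conditions and has a nonconstant, locally attracting periodic orbit of (2) with $h_k=h$.*

*Proof.* Combine Lemma 4.2 with the families of Lemma 4.1. Give family $j$ the weight $\omega_j$, where $\omega_{-1}=48$ and $\omega_j=\omega_{j-1}/(1-3\alpha_j)$. These $6J+9$ signals have balance at least
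$$
\Big(\frac{(1-\theta)^2}{24\delta}-\omega_{J-1}\Big)Y_J .
$$
The choice of $J$ gives $1-\theta\ge1/400$, $3\alpha_j\le1/2$ and $\sum_{j<J}h2^j\le1/100$. Thus $\omega_{J-1}\le144e^{78\delta J}$. Since $J\le\log_2(2/h)$, this is at most $144\sqrt K$ for small $c$ and large $K$. The first term in the bracket is of order $K$, so the balance is nonnegative.

Lemma 2.3 gives a periodic orbit of (3) for $\varepsilon=0$, in dimension $12J+18$. It is nonconstant because its signs change, and none of its coordinates vanishes. Hence the derivative of the $T$-fold iterate of (3) at the orbit is $(1-h)^TI$. The orbit is attracting and, by the implicit function theorem, persists under small changes of $q$ and $\varepsilon$. Remark 2.2 now supplies the Jacobian uniqueness conditions and the prescribed $\varepsilon$. Since $|1-h|<1$, equation (4) lifts this orbit to an attracting orbit of (2). $\square$

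## 5. Global convergence of the Euler scheme.

We now show that the exponent $K\log K$ in both lower bounds has the correct order.

Let $L=2^m$. For a sequence $v=(v_0,\dots,v_{L-1})$ of numbers or vectors, put $\|v\|_0^2=L^{-1}\sum_k\|v_k\|^2$. For $0\le j\le m$, let $E_j$ be the operator of averaging over the dyadic blocks of length $L2^{-j}$, and put $E_{-1}=0$. Define
$$
\|v\|_\alpha^2=\sum_{j=0}^m(1+\alpha)^j\|(E_j-E_{j-1})v\|_0^2
=\|v\|_0^2+\alpha\sum_{j=0}^{m-1}(1+\alpha)^j\|v-E_jv\|_0^2 . \tag{11}
$$

**Lemma 5.1.** *There is an absolute constant $C_0\ge10$ with the following property. For $\varepsilon\ge0$ and any $s_0,\dots,s_L\in\mathbb R^p$, put*
$$
d_k=s_{k+1}-s_k,\qquad g_k=\Sigma_kd_k,\qquad e_k=\phi_\varepsilon(s_{k+1})-\phi_\varepsilon(s_k)-g_k .
$$
*Then, for $0<\alpha\le1/10$,*
$$
\|g\|_\alpha^2\le(1+C_0\alpha)\|d\|_\alpha^2,\qquad\|e\|_0^2\le C_0(1+\alpha)^{-m}\|d\|_\alpha^2 .
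$$

*Proof.* The squared norms add over coordinates, so let $p=1$. For $\varepsilon>0$, the function $\phi_\varepsilon'$ is the average of the functions $\operatorname{sgn}(\cdot-t)$ with respect to the probability measure $\frac12\phi_\varepsilon''(t)\,dt$. Both $g$ and $e$ are the corresponding averages. By convexity of the norms, it suffices to treat $\varepsilon=0$.

Interpolate $s$ linearly, and mark a dyadic block $[k,l)$ if $s$ has a zero in $[k,l]$. Let $B_j$ be the contribution of the marked blocks of level $j$ to $\|E_jd\|_0^2$. On an unmarked block $g=\pm d$ with a fixed sign. On a marked block the variance of $g$ is at most the mean square of $d$. Also $|e_k|\le2|d_k|$, and $e_k=0$ if $[k,k+1)$ is unmarked. Hence
$$
\|g\|_0\le\|d\|_0,\qquad\|g-E_jg\|_0^2\le\|d-E_jd\|_0^2+B_j,\qquad\|e\|_0^2\le4B_m .
$$
By (11), it remains to prove
$$
\sum_{j=0}^m(1+\alpha)^jB_j\le C\|d\|_\alpha^2 . \tag{12}
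$$

Let $Q$ be a block of level $j\le m-2$, with mean slope $\bar d$. Let $\omega|Q|$ be the largest distance between $s$ and its chord over $Q$. The mean slope on each quarter of $Q$ is within $8\omega$ of $\bar d$. If $|\bar d|>8\omega$, the zeros of $s$ lie in an interval shorter than $|Q|/4$, so at most two quarters are marked. Therefore one fourth of the sum of the squared mean slopes of the marked quarters is at most
$$
\max\big\{\tfrac12(|\bar d|+8\omega)^2,\ (16\omega)^2\big\}\le\tfrac34\bar d^{\,2}+256\omega^2 .
$$
If $Q$ is unmarked, so are its quarters.

Let $\Delta_i(Q)$ be the mean square of $(E_i-E_{i-1})d$ on $Q$. For $i\ge1$, the partial sums of $(E_{j+i}-E_{j+i-1})d$ over $Q$ vanish at the ends of the blocks of level $j+i-1$. They are consequently bounded by $|Q|\,2^{-i/2}\Delta_{j+i}(Q)^{1/2}$. Summing over $i$ and using the Cauchy–Schwarz inequality gives
$$
\omega^2\le3\sum_{i=1}^{m-j}2^{-i/2}\Delta_{j+i}(Q).
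$$
Averaging over $Q$, we obtain
$$
B_{j+2}\le\tfrac34B_j+768\sum_{i=1}^{m-j}2^{-i/2}\|(E_{j+i}-E_{j+i-1})d\|_0^2 .
$$
Multiply by $(1+\alpha)^{j+2}$ and sum over $j$. Since $B_0,B_1\le\|d\|_0^2$ and $\frac34(1+\alpha)^2<0.91$, inequality (12) follows. $\square$

**Theorem 5.2.** *There is an absolute constant $C_1$ with the following property. Let $K\ge2$, $\tau\ge1$, $\varepsilon\ge0$ and $0<h\le K^{-C_1K}$. For every problem in $\mathcal Q(K)$ and every starting point, scheme (2) with $h_k=h$ converges to $z_\varepsilon$, and*
$$
\|F(s_k)\|\le3e^{-hk/2}\|F(s_0)\|,\qquad k\ge0 .
$$

*Proof.* Write $F_k=F(s_k)$. In the notation of Lemma 5.1, iteration (3) gives
$$
d_k=Wg_k-hF_k,\qquad F_{k+1}=(1-h)F_k-We_k . \tag{13}
$$
Choose $L=2^m$ with $1/8<LhK\le1/4$. Since $\|W\|\le1-1/K$ and $F$ is 2-Lipschitz, we have $\|F_{k+1}-F_k\|\le2hK\|F_k\|$. During the first $L$ steps, it follows that
$$
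\|F_k\|\le2\|F_0\|,\qquad \|F_{k+1}-F_k\|\le\|F_0\|/L .
$$
Hence the sequence $\mathbf F=(F_k)_{k<L}$ satisfies $\|\mathbf F-E_j\mathbf F\|_0\le2^{-j}\|F_0\|$.

Take $\alpha=1/(C_0K)$. By (11), $\|\mathbf F\|_\alpha^2\le5\|F_0\|^2$. Lemma 5.1 and (13) give
$$
\|d\|_\alpha\le\Big(1-\frac1K\Big)\Big(1+\frac1{2K}\Big)\|d\|_\alpha+\sqrt5\,h\|F_0\|,
$$
so $\|d\|_\alpha\le5Kh\|F_0\|$. The second estimate of Lemma 5.1 now yields
$$
\sum_{k<L}\|e_k\|\le L\|e\|_0\le5\sqrt{C_0}\,K(1+\alpha)^{-m/2}\,Lh\|F_0\|\le\tfrac14Lh\|F_0\| .
$$
The last inequality holds for large $C_1$, because $2^m>K^{C_1K-1}/8$. By (13),
$$
\|F_L\|\le\big((1-h)^L+\tfrac14Lh\big)\|F_0\|\le e^{-Lh/2}\|F_0\| .
$$
Repeating the argument on successive groups of $L$ steps proves the estimate. The distance from $s_k$ to the zero of $F$ is at most $K\|F_k\|$, so $s_k$ converges. By (4), $z_k\to z_\varepsilon$. $\square$

**Remark 5.3.** The position of the spectrum of $M$ relative to $1$ matters. Suppose that $I\prec M\preceq KI$, and put $P=(M-I)^{-1}$. Then
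$$
\tfrac12P(I+M)F(s)=Ps+\mu(s)+\text{const}
$$
is the gradient of a strongly convex function whose generalized Hessians lie between $P$ and $KP$. Iteration (3) is the damped Newton method for this function, and the descent lemma gives global convergence for every constant $h\in(0,2/K)$. For a given problem one can achieve $M\succ I$ by increasing $\tau$. The requirement on $\tau$ in [14], that $\nabla^2_{xx}L_\varepsilon$ be positive definite, does not ensure this, since it holds for every $\tau\ge1$ on problem (1).

## 6. Conclusion.

For equal gains, the local convergence of the Euler–Newton scheme can be made global on $\mathcal Q(K)$ by damping, uniformly in the dimension and in the smoothing parameter. By Theorems 4.3 and 5.2, the threshold for a constant stepsize is $K^{-\Theta(K)}$. By Theorems 3.3 and 5.2, the best sequence of stepsizes in $(0,1]$ fixed in advance needs $K^{\Theta(K)}$ iterations to bring $\|F\|$ below $K^{-3}$ times its initial value. The continuous system does this in time $O(\log K)$. The constants have not been optimized, and the lower bounds are asymptotic in $K$. We leave open whether they extend to unequal gains, and whether random stepsizes drawn after the problem is fixed give a bound polynomial in $K$ alone.
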